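# Linear programs of bounded treewidth below the √n parallel-time bound via least values of a proximity measure function

Claude

*Autonomous unpublished manuscript*

**Abstract**

Enlarging the neighborhood of an interior-point algorithm permits longer steps, but in the classical analyses the saving is spent on recentering. We show that the saving can be kept, in parallel time, when the constraint matrix has bounded treewidth. We assume that a starting point in the usual wide neighborhood is given, and we count exact real arithmetic operations. For every fixed treewidth we obtain two deterministic algorithms that reduce the duality gap of a problem with $n$ variables by a factor $2^{-L}$, $L\ge1$. The first takes parallel time $L\,\mathrm{polylog}(n)$ and work $L\,\mathrm{poly}(n)$. The second takes nearly linear work $nL\,\mathrm{polylog}(n)$ and parallel time $O(n^{1/2-\delta}L)$, where $\delta>0$ depends only on the treewidth. Earlier nearly linear algorithms for this class perform about $\sqrt n\,L$ successive iterations. Our method minimizes the logarithmic proximity function over blocks of variables and tabulates the gradients of its least values on an enlarged neighborhood. Its work grows exponentially with the treewidth.

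*Keywords:* Linear programming; Interior-point algorithms; Neighborhoods; Treewidth; Parallel complexity

## 1. Introduction

We study the pair of linear programs

$$\min\{c^Tx:\ Ax=b,\ x\ge0\},\qquad \max\{b^Ty:\ A^Ty+s=c,\ s\ge0\},$$

where $A\in R^{m\times n}$ has rank $m$ and $n\ge4$. A strictly feasible point $(x^0,y^0,s^0)$ is given. We suppose that $c$ is not in the range of $A^T$, since otherwise $x^0$ is optimal. Two standard measures of proximity to the central path are

$$\delta_{\log}(x,s,\mu)=\frac12\sum_{i=1}^n\Big(\frac{x_is_i}{\mu}-1-\log\frac{x_is_i}{\mu}\Big),\qquad 
\delta_\Phi(x,s,\mu)=\frac12\Big\|\sqrt{\frac{xs}{\mu}}-\sqrt{\frac{\mu}{xs}}\Big\|_2 .$$

Y.B. Zhao [18] enlarged the neighborhoods of the Mizuno–Todd–Ye method [13] by replacing a proximity measure with its least value over $\mu$. His aim was to retain the known iteration bounds. The question behind that work is whether a larger neighborhood can make an algorithm provably faster.

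Several results bear on this question. For $L$ digits of accuracy, the wide-neighborhood methods of [1,14] come back to $O(\sqrt nL)$ iterations, up to a logarithm, and Lee and Sidford [12] need $\tilde O(\sqrt mL)$ iterations. Jiang, Kyng and Zöcklein [9] take only logarithmically many long steps, but recenter after each by a long sequence of coordinate updates. For matrices of small treewidth, Dong, Lee and Ye [6] reduced the total work to nearly linear; see also [8]. These algorithms still perform about $\sqrt nL$ iterations one after another.

Sparsity alone does not shorten this sequence. The redundant Klee–Minty cubes of [5] have treewidth one, yet they force methods that stay close to the central path to take nearly $\sqrt n$ steps. Discretizing the variables along a tree decomposition [3] avoids path following, but gives approximate feasibility at a cost polynomial in $1/\varepsilon$ rather than in $\log(1/\varepsilon)$.

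We prove that, for bounded treewidth, enlarging the neighborhood by a factor $\beta$ divides the parallel time bound by $\beta$.

A *decomposition* of $A$ is a rooted binary tree whose leaves are the columns. For a node $S$, let $I_S$ be the set of columns below it. A row *crosses* $S$ if it has nonzeros both inside and outside $I_S$. The decomposition has *width* $k$ if at most $k$ rows cross any node. We assume that a decomposition of width $k$ and height $h$ is given, and for $0<\varepsilon\le (x^0)^Ts^0$ we put

$$\kappa=k+1,\qquad \nu=\frac{(x^0)^Ts^0}{\min(x^0s^0)},\qquad L=\log\frac{2(x^0)^Ts^0}{\varepsilon}.$$

*Work* and *time* mean the number of operations and the depth on a concurrent-read parallel machine with exact real arithmetic, square roots and comparisons. Both of our algorithms return a strictly feasible pair with $x^Ts\le\varepsilon$.

- For any $1\le\beta\le\sqrt n$, Algorithm 3.1 takes time $(\sqrt\nu/\beta)L(\kappa h)^{O(1)}$ and work $\sqrt{n\nu}\,L(\beta\kappa h)^{O(\kappa)}$.
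- For an absolute constant $\alpha>0$, Algorithm 4.1 takes time $\sqrt\nu\,n^{-\alpha/\kappa}L(\kappa h)^{O(1)}$ and work $\sqrt{n\nu}\,L(\kappa h)^{O(\kappa)}$.

As in [6], the treewidth of $A$ is that of the graph on its rows in which two rows are adjacent when they have nonzeros in a common column. A graph of fixed treewidth $\tau_0$ has a binary tree decomposition of logarithmic height with bags of size at most $3\tau_0+3$. It can be found with linear work in polylogarithmic time [4]. Attach each column to a bag containing its rows, and arrange the columns of each bag in a balanced tree. The rows crossing any node then lie in one bag, so $k\le3\tau_0+3$ and $h=O(\log n)$.

Moreover, $\nu=O(n)$ when the starting point lies in a fixed wide neighborhood $\min(xs)\ge\gamma\, x^Ts/n$. For fixed treewidth and such a starting point, the comparison is as follows.

| | Work | Parallel time |
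|---|---|---|
| Dong, Lee and Ye [6] | $\tilde O(nL)$ | about $\sqrt nL$ successive iterations |
| Algorithm 4.1 | $\tilde O(nL)$ | $\tilde O(n^{1/2-\alpha/\kappa}L)$ |
| Algorithm 3.1 with $\beta=\sqrt n$ | $n^{O(\kappa)}L$ | $\tilde O(L)$ |

To our knowledge, both bounds are new. They give no improvement for general matrices, and an iteration of our algorithms is not a single Newton step.

The idea is to take least values of $\delta_{\log}$ over blocks of variables, rather than over $\mu$. The least value attached to a node is a function of at most $\kappa$ variables, so its gradient can be tabulated on a whole $\delta_\Phi$-neighborhood of radius about $\beta$. With these tables, one pass down and up the tree recenters after a long step. To reach nearly linear work, we keep large tables at few nodes and produce most of them slowly, in advance, from small tables.

Several ingredients are borrowed. Elimination along a tree is nonserial dynamic programming [2], and a parallel form for control problems appears in [16]. Partial minimization of a logarithmic barrier underlies the decomposition method of G. Zhao [17]. Updating only the data that have moved goes back to Karmarkar [11] and is central to [6]. We also use path copying [7].

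Section 2 studies the least-value functions. Sections 3 and 4 present the two algorithms, and Section 5 concludes.

Products, quotients and functions of vectors are taken componentwise, $e$ is the vector of ones, and $\min(u)$ is the smallest component of $u$. For a positive definite matrix $H$ we write $\|u\|_H^2=u^THu$. Norms are extended to complex vectors in the Hermitian way, and spaces of dimension zero are allowed. The symbol $\tilde O$ hides powers of $\log n$. Note that $h\ge\log_2n\ge2$ and $\nu\ge n$.

## 2. Least values of the proximity measure function

Put $\mu_0=\min(x^0s^0)$ and $w=x^0s^0/\mu_0$, so that $w\ge e$ and $e^Tw=\nu$. On any index set let $\langle\xi,\xi'\rangle_w=\sum w_i\xi_i\xi'_i$. The associated norm satisfies $\|\xi\|_w\ge\|\xi\|_\infty$. We use the homogeneous slack vectors

$$v=(tc-A^Ty)/s^0,\qquad t\in R,\ y\in R^m.$$

For a node $S$, let $V_S$ be the space of their restrictions $v|_S$ to $I_S$. Let $V_S^0$ be the subspace obtained when $t$ and the variables of all rows crossing $S$ vanish. Fix a surjective linear map $\pi_S:V_S\to R^{d_S}$ with kernel $V_S^0$. Then $d_S\le\kappa$. At the root we take $\pi_S(v)=t$, and at a leaf with $d_S=1$ we take $\pi_S(v)=v$. Define

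$$f_S(a)=\min\Big\{\sum_{i\in I_S}w_i(v_i-1-\log v_i):\ v\in V_S,\ v>0,\ \pi_S(v)=a\Big\}. \tag{1}$$

The domain of $f_S$ is open and convex, and $f_S$ is convex. The minimizer $v_S(a)$ exists and is unique, because the sum is strictly convex and has compact level sets. If $w=e$ and $v=ts/s^0$, the sum at the root equals $2\delta_{\log}(x^0,s,\mu_0/t)$.

Let $S$ have children $S_1,S_2$. Then

$$V^0_{S_1}\times V^0_{S_2}\subseteq V_S^0\subseteq V_S\subseteq V_{S_1}\times V_{S_2}.$$

Choose coordinates $(a,z)$ on $V_S/(V^0_{S_1}\times V^0_{S_2})$ with $a=\pi_S(v)$. Let $N_S$ be the injective linear map that sends $(a,z)$ to the pair of coordinates $\pi_{S_j}(v|_{S_j})$. We obtain

$$f_S(a)=\min_zG_S(a,z),\qquad G_S(a,z)=f_{S_1}(a_1)+f_{S_2}(a_2),\quad (a_1,a_2)=N_S(a,z). \tag{2}$$

Write $a_j(a)$ for the minimizing pair. Then $v_S(a)|_{S_j}=v_{S_j}(a_j(a))$.

The maps $N_S$ can be computed from the leaves upward. Each node stores the matrix that expresses $\pi_S(v)$ in terms of $t$ and its crossing variables. A row crossing $S$ also crosses a child of $S$, so each node needs only Gaussian elimination on matrices of order $O(\kappa)$. The total work is $O(n\kappa^3)$.

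For positive vectors on a common index set, define

$$\rho(u,v)=\big\|\sqrt{u/v}-\sqrt{v/u}\big\|_w,\qquad R(u,v)=1+\rho(u,v),\qquad \ell(u,v)=\|\log u-\log v\|_w .$$

Thus $\rho$ is a weighted form of $2\delta_\Phi$. None of these quantities increases under restriction to fewer indices. We write $R_S(a,a')=R(v_S(a),v_S(a'))$. Our neighborhoods are the sets $\{a:R_S(a,\bar a)\le\Lambda\}$.

**Lemma 2.1.** *We have $R(u,v')\le R(u,v)R(v,v')$. With $\rho$, $R$ and $\ell$ evaluated at $(u,v)$,*

$$R^{-2}\le u_i/v_i\le R^2,\qquad \ell\le\rho,\qquad \|u/v-e\|_w\le\min\{\rho R,\ \exp(\ell)-1\}.$$

**Proof.** Let $\psi(\zeta)=|2\sinh(\zeta/2)|$, so that $\rho=\|\psi(\log(u/v))\|_w$. We have $|\zeta|\le\psi(\zeta)$ and $\exp(|\zeta|/2)\le1+\psi(\zeta)$. These give $\ell\le\rho$ and the bounds on $u_i/v_i$. The addition formula for $\sinh$ gives

$$\psi(\zeta+\zeta')\le\psi(\zeta)\exp(|\zeta'|/2)+\psi(\zeta').$$

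Hence $\rho(u,v')\le\rho(u,v)R(v,v')+\rho(v,v')$, which is the first assertion. The last one follows from $|\exp\zeta-1|=\psi(\zeta)\exp(\zeta/2)$ and from $|\exp\zeta-1|\le|\zeta|(\exp\ell-1)/\ell$ for $|\zeta|\le\ell$. □

Let $H_S(a)=\nabla^2f_S(a)$ and $\|u\|_a=\|u\|_{H_S(a)}$, and let $\|\cdot\|_a^*$ be the dual norm. The next lemma shows that these are well defined. Its constants do not depend on the size of $I_S$.

**Lemma 2.2.** *The function $f_S$ is analytic, and*

$$\|u\|_a=\min\{\|\Delta/v_S(a)\|_w:\ \Delta\in V_S,\ \pi_S(\Delta)=u\}. \tag{3}$$

*For $a,a'$ in its domain, the following hold.*

(i) *If $\|u\|_a\le1/16$, then $a+u$ is in the domain and $R_S(a+u,a)\le1+3\|u\|_a$.*

(ii) *On $\{a+u:\|u\|_a\le1/32\}$, the Taylor polynomial of $\nabla f_S$ at $a$ of degree $q-1$ has error at most $2^{-q}$ in the norm $\|\cdot\|_a^*$.*

(iii) *With $R=R_S(a,a')$, we have $R^{-4}H_S(a)\preceq H_S(a')\preceq R^4H_S(a)$ and $\|a'-a\|_a\le\|v_S(a')/v_S(a)-e\|_w\le R^2$.*

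(iv) *Every point $a''$ of the segment $[a,a']$ satisfies $R_S(a'',a)\le R_S(a',a)$.*

**Proof.** Put $v=v_S(a)$, and for the moment take (3) as the definition of $\|u\|_a$. Let $Ju$ be the vector $\Delta/v$ attaining that minimum, and let $P$ be the $w$-orthogonal projector onto $V_S^0/v$. Then $PJ=0$, and the optimality of $v$ gives $P(v-e)=0$.

The $w$-gradient of the sum in (1) at $v(e+\xi)$, with respect to $\xi$, is $v-e+\xi/(e+\xi)$. Hence a positive vector $v(e+\xi)$ equals $v_S(a+u)$ if

$$\xi=Ju+P\frac{\xi^2}{e+\xi}. \tag{4}$$

The function $\zeta^2/(1+\zeta)$ has derivative of modulus less than $1/2$ on the disc $|\zeta|\le1/8$. So, for complex $u$ with $\|u\|_a\le1/16$, the right side of (4) is a contraction of the ball $\|\xi\|_w\le1/8$ into itself. Its fixed point is holomorphic in $u$, is real for real $u$, and satisfies $\|\xi\|_w\le2\|u\|_a$. For real $u$ we get $\rho=\|\xi/\sqrt{e+\xi}\|_w\le3\|u\|_a$, which proves (i).

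Next,

$$u'^T\big(\nabla f_S(a+u)-\nabla f_S(a)\big)=\langle Ju',\xi/(e+\xi)\rangle_w .$$

Since $\xi=Ju+O(\|u\|_a^2)$, this identifies the Hessian and proves (3). It also extends the difference of gradients holomorphically to $\|u\|_a\le1/16$, with dual norm at most $1/7$. Cauchy's estimate along a complex line then gives (ii). Part (iii) follows from (3) and Lemma 2.1.

Finally, with $v'=v_S(a')$,

$$(a'-a)^T\big(\nabla f_S(a')-\nabla f_S(a)\big)=\langle v'-v,\ e/v-e/v'\rangle_w=\rho(v,v')^2 .$$

By convexity, the left side does not decrease as $a'$ moves away from $a$ along a ray. This proves (iv). □

Write $v(t)$ for the minimizer at the root. It describes the weighted central path through the starting point.

**Lemma 2.3.** *We have $v(1)=e$. For $t>0$, the vectors $x(t)=x^0/v(t)$ and $s(t)=s^0v(t)/t$ are strictly feasible, with duality gap $(x^0)^Ts^0/t$. For $t'\ge t$,*

$$\rho(v(t),v(t'))\le\sqrt\nu\,(t'-t)/t .$$

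**Proof.** The first assertion is clear. The vector $s(t)$ minimizes $t(x^0)^Ts/\mu_0-\sum w_i\log s_i$ over the dual slacks. The optimality condition is $A(x^0-x(t))=0$, which proves feasibility. The formula for the gap is immediate.

The same description shows that $(x^0)^Ts(t)$ does not increase with $t$. Using primes for values at $t'$, we get $x^Ts'\le x^Ts=\mu_0\nu/t$. By orthogonality, $x^Ts'+x'^Ts=\mu_0\nu(1/t+1/t')$. Therefore

$$\rho^2=\frac{t'x^Ts'+t\,x'^Ts}{\mu_0}-2\nu\le\nu\Big(\frac t{t'}+\frac{t'}t-2\Big)\le\nu\frac{(t'-t)^2}{t^2}.\qquad\square$$

## 3. An algorithm based on one enlarged neighborhood

We fix the parameters

$$\theta=\frac1{2000h},\qquad \eta=\frac{\theta}{40h},\qquad r=\frac\theta{\sqrt\kappa},\qquad \sigma=\frac{\eta}{200h\sqrt{n\kappa}} .$$

Let $q\ge2$ be the least power of two with $(9q^\kappa)^h2^{-q}\le\sigma$. Then $q=O(\kappa h\log(\kappa h))$. For a node $S$ of height $j$ and depth $i$, put

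$$\gamma_S=12rj,\qquad \sigma_S=(9q^\kappa)^j2^{-q},\qquad \lambda_S=(1+\theta)^{20i}.$$

Thus $\exp(\gamma_S)\le1.01$, $\sigma_S\le\sigma\le r/50$ and $\lambda_S\le1.02$. A matrix $H$ is *admissible at $a$* if $\exp(-\gamma_S)H_S(a)\preceq H\preceq\exp(\gamma_S)H_S(a)$.

The algorithm stores the following objects.

- A *patch* of $S$ consists of a center $a^\circ$, a matrix admissible at $a^\circ$, and a polynomial map $p$ of degree less than $q$ in each variable. We require $\|p(a)-\nabla f_S(a)\|^*_{a^\circ}\le\sigma_S$ whenever $\|a-a^\circ\|_{a^\circ}\le r$. The patch *covers* $a$ if $\|a-a^\circ\|_{a^\circ}\le r/100$.
- A *table of radius $\Lambda$ at $\bar a$* is a list of patches that covers every $a$ with $R_S(a,\bar a)\le\Lambda$.
- An *atlas of radius $\Lambda$* gives every node a base point $\bar a_S$, a matrix $\bar H_S$ admissible there, and a table of radius $\lambda_S\Lambda$ at $\bar a_S$.

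For $\tau\in\{\eta,\theta\}$, the base points are *$\tau$-coherent* if

$$R_{S_j}\big(a_j(\bar a_S),\bar a_{S_j}\big)\le1+4\tau\quad\text{for every node } S \text{ and child } S_j .$$

Let $S$ be an internal node and put $\sigma'=\sigma_S/(9q^\kappa)$. An *evaluation* of $S$ at a point $a$ of its domain consists of an admissible matrix, a vector $g$, and a pair $(\hat a_1,\hat a_2)=N_S(a,\hat z)$ such that

$$\|g-\nabla f_S(a)\|_a^*\le6\sigma',\qquad R_{S_j}(\hat a_j,a_j(a))\le1+12\sigma'. \tag{5}$$

Lemma 3.1 below obtains evaluations from the tables of the children, and Lemma 3.2 builds a table from evaluations. They are combined in the following recursive procedure.

**Procedure $\mathrm{Move}_\tau(S,a)$.** If $S$ is internal, evaluate it at $a$. Then, for $j=1,2$ in parallel, call $\mathrm{Move}_\tau(S_j,\hat a_j)$ if

$$\|\hat a_j-\bar a_{S_j}\|_{\bar H_{S_j}}>\tau. \tag{6}$$

Finally, whether or not $S$ is internal, set $\bar a_S:=a$ and rebuild $\bar H_S$ and the table of $S$.

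**Algorithm 3.1.** Given $1\le\beta\le\sqrt n$, put $\Lambda=1+\beta$ and $t:=1$. Set $\bar a_S=\pi_S(e)$ at every node, and build an atlas of radius $\Lambda$ from the leaves upward.

*Step 1 (Long step).* Set $t:=(1+\beta/\sqrt\nu)t$ and call $\mathrm{Move}_\theta(\mathrm{root},t)$. Repeat until $t\ge2(x^0)^Ts^0/\varepsilon$.

*Step 2 (Recovery).* Evaluate the root at $t$, evaluate its children at the points returned, and continue down to the leaves. Let $\hat v$ collect the values $v_S(\hat a)$ at the leaves. Put $s=s^0\hat v/t$ and $\tilde x=x^0/\hat v$. Return $s$ and the minimizer $x$ of $\|x/\tilde x-e\|_w$ subject to $Ax=b$.

We first describe the two subroutines.

**Lemma 3.1.** *Given lists of patches of $S_1$ and $S_2$ and a point $a\in R^{d_S}$, one can either report failure or return an evaluation of $S$ at $a$. There is no failure if $a$ is in the domain and the lists cover $a_1(a)$ and $a_2(a)$. Each pair of patches is treated independently, with work $q^{O(\kappa)}$ and time $(\kappa h)^{O(1)}$.*

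**Proof.** Fix a pair of patches $(a_j^\circ,H_j,p_j)$. Put $a^\circ=(a_1^\circ,a_2^\circ)$, $M=\mathrm{diag}(H_1,H_2)$ and $K=N_S^TMN_S$. Let $\tilde g=N_S^T(p_1,p_2)$ be the resulting approximation of $\nabla G_S$. On the convex set

$$Z=\{\omega:\ \|N_S\omega-a^\circ\|_M\le r/2\},$$

Lemma 2.2(i), (iii) and the definition of a patch give

$$\exp(-\gamma_S)K\preceq\nabla^2G_S\preceq\exp(\gamma_S)K,\qquad \|\tilde g-\nabla G_S\|_{K^{-1}}\le2\sigma'. \tag{7}$$

Measure $z$ in the norm of the block $K_{zz}$, and define

$$T(z)=z-K_{zz}^{-1}\nabla_zG_S(a,z),\qquad \tilde T(z)=z-K_{zz}^{-1}\tilde g_z(a,z).$$

By (7), as long as $(a,z)\in Z$, the map $T$ has Lipschitz constant at most $0.01$ and $\|\tilde T(z)-T(z)\|\le2\sigma'$.

Let $z_0$ minimize $\|N_S(a,z)-a^\circ\|_M$. We *accept* the pair of patches if

$$\|N_S(a,z_0)-a^\circ\|_M\le r/10\quad\text{and}\quad\|\tilde T(z_0)-z_0\|\le r/10 .$$

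We use the first accepted pair, and report failure if there is none.

For an accepted pair, the ball of radius $r/5$ about $z_0$ corresponds to a subset of $Z$. Both $T$ and $\tilde T$ map this ball into itself, because $r/10+r/500+4\sigma'\le r/5$. Hence $a$ is in the domain, and the fixed point $z^*$ of $T$ is the minimizer in (2).

Apply $\tilde T$ to $z_0$ a total of $q$ times and call the result $\hat z$. Since $\sigma'\ge2^{-q}$,

$$\|\hat z-z^*\|\le0.01^q\,r/5+2\sigma'/0.99\le3\sigma'.$$

Lemma 2.2(i) now gives the second inequality in (5).

Let $Eu=(u,-K_{zz}^{-1}K_{za}u)$, and return $H=E^TKE$ and $g=E^T\tilde g(a,\hat z)$. The matrices $H$ and $H_S(a)$ are the Schur complements of $K$ and $\nabla^2G_S(a,z^*)$, so $H$ is admissible by (7). Since $\nabla_zG_S(a,z^*)=0$, we have $\nabla f_S(a)=E^T\nabla G_S(a,z^*)$. Thus

$$\|g-\nabla f_S(a)\|_{H^{-1}}\le2\sigma'+1.01\cdot3\sigma',$$

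which implies the first inequality in (5).

Suppose finally that the two patches cover $a_1(a)$ and $a_2(a)$, and let $z^*$ be the minimizer in (2). Then $\|N_S(a,z^*)-a^\circ\|_M\le r/50$. By the Pythagorean theorem, both $\|N_S(a,z_0)-a^\circ\|_M$ and $\|z_0-z^*\|$ are at most $r/50$. So $\|\tilde T(z_0)-z_0\|\le1.01\,r/50+2\sigma'\le r/10$, and the pair is accepted. □

**Lemma 3.2.** *Let $\Lambda\ge2$ and let $S$ be internal. Suppose that a routine returns either failure or an evaluation of $S$, and that it never fails when $R_S(a,\bar a)\le(1+10\theta)\Lambda$. Then a table of radius $\Lambda$ at $\bar a$, and a matrix admissible at $\bar a$, can be built with $(\Lambda\kappa h)^{O(\kappa)}$ calls made in three parallel batches. The same bound holds for the size of the table. At a leaf no calls are needed.*

**Proof.** Evaluate at $\bar a$ to get an admissible matrix $\bar H$. Take a cubic grid in $\bar H$-orthonormal coordinates such that every point of $\{a:\|a-\bar a\|_{\bar H}\le2\Lambda^2\}$ is within $\bar H$-distance $r/(200\Lambda^2)$ of a grid point. This needs $(\Lambda\kappa h)^{O(\kappa)}$ points.

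Call the routine at every grid point $a^\circ$. If it succeeds and returns $H=U^TU$, consider the box

$$Q=\{a^\circ+U^{-1}u:\ \|u\|_\infty\le2r\}.$$

In the norm $\|\cdot\|_{a^\circ}$, this box contains the ball of radius $r$ about $a^\circ$ and lies in the ball of radius $3\theta$. Call the routine at the $q^{d_S}$ tensor Chebyshev nodes of $Q$, which can be computed by square roots. If all these calls succeed, let $p$ interpolate the returned gradients, and add $(a^\circ,H,p)$ to the list.

We check that this is a patch. The Lebesgue constant of $q$ Chebyshev nodes is at most $1+(2/\pi)\log q\le q$ [15], so tensor interpolation has norm at most $q^\kappa$. By (5) and Lemma 2.2, the data have errors at most $7\sigma'$ in $\|\cdot\|^*_{a^\circ}$. Interpolation reproduces the Taylor polynomial of Lemma 2.2(ii). The error of $p$ on $Q$ is therefore at most

$$2^{-q}+q^\kappa(2^{-q}+7\sigma')\le9q^\kappa\sigma'=\sigma_S .$$

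It remains to check coverage. Let $R_S(a,\bar a)\le\Lambda$. By Lemma 2.2(iii), some grid point satisfies $\|a-a^\circ\|_a\le r/190$. Then $R_S(a^\circ,a)\le1+r/60$ and $\|a-a^\circ\|_{a^\circ}\le r/100$. Every point $a'$ of the corresponding box satisfies

$$R_S(a',\bar a)\le(1+9\theta)(1+r/60)\Lambda\le(1+10\theta)\Lambda .$$

So no call for this grid point fails, and its patch covers $a$.

At a leaf, either $d_S=0$ or $f_S(a)=w_i(a-1-\log a)$. There we use exact Hessians and Taylor polynomials at the grid points in the domain. □

All radii used below are $O(\sqrt n)$, so their logarithms are $O(h)$. At one node of an atlas of radius $\Lambda\ge2$, an evaluation or a table construction therefore takes time $(\kappa h)^{O(1)}$ and work at most

$$W(\Lambda)=(\Lambda\kappa h)^{C\kappa},$$

where $C\ge2$ is an absolute constant.

**Lemma 3.3.** *Let the base points be $\tau$-coherent, where $\tau\in\{\eta,\theta\}$.*

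(i) *Suppose that each child $S_j$ of $S$ has a table of radius $\lambda_{S_j}\Lambda'$, where $\Lambda'\ge1$. If $R_S(a,\bar a_S)\le(1+10\theta)\lambda_S\Lambda'$, then the evaluation of $S$ at $a$ succeeds and $R_{S_j}(\hat a_j,\bar a_{S_j})\le\lambda_{S_j}\Lambda'$. In particular, an atlas of any radius $\Lambda\ge2$ can be built on these base points from the leaves upward.*

(ii) *In an atlas of radius $\Lambda$, a call $\mathrm{Move}_\tau(S,a)$ with $R_S(a,\bar a_S)\le\lambda_S\Lambda$ succeeds. It leaves a $\tau$-coherent atlas of radius $\Lambda$ on the subtree of $S$.*

**Proof.** By Lemma 2.1,

$$R_{S_j}(a_j(a),\bar a_{S_j})\le R_S(a,\bar a_S)(1+4\theta).$$

Also $(1+10\theta)(1+4\theta)(1+12\sigma)\le(1+\theta)^{20}$. Part (i) follows from Lemmas 3.1 and 3.2 and from (5).

We prove (ii) by induction on the height. By (i), the first evaluation succeeds and the recursive calls satisfy the hypothesis. If $S_j$ is moved, its new base point satisfies $R_{S_j}(a_j(a),\bar a_{S_j})\le1+12\sigma$. If it is not moved, then (6) fails, and Lemma 2.2(i) gives

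$$R_{S_j}(a_j(a),\bar a_{S_j})\le(1+12\sigma)(1+3.03\tau)\le1+4\tau .$$

So coherence holds with the new base point $a$, and by (i) the table of $S$ can be rebuilt. □

Suppose that successive evaluations pass a point $a$ of $S$ down to a point $a'$ of a descendant $S'$. By (5) and Lemma 2.1,

$$\rho\big(v_{S'}(a'),\,v_S(a)|_{S'}\big)\le(1+12\sigma)^h-1\le\frac{\eta}{8\sqrt n}. \tag{8}$$

This lets us count the recursive calls.

**Lemma 3.4.** *Suppose that $\mathrm{Move}_\tau(S,a^1),\dots,\mathrm{Move}_\tau(S,a^J)$ are executed in turn, and put $v^j=v_S(a^j)$. Let $v^0>0$ be such that, before the first call,*

$$\ell\big(v_{S'}(\bar a_{S'}),v^0|_{S'}\big)\le\tau/8\quad\text{for all descendants } S' \text{ of } S. \tag{9}$$

*Let $\Gamma=\sum_{j=1}^J\ell(v^j,v^{j-1})$. The total number of calls at any $n'$ proper descendants of equal depth is at most*

$$\min\{2\sqrt{n'}\,\Gamma/\tau,\ (2\Gamma/\tau)^2\}.$$

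**Proof.** Consider a call $\mathrm{Move}_\tau(S',a')$. By (6), Lemma 2.2(iii) and Lemma 2.1,

$$\ell\big(v_{S'}(a'),v_{S'}(\bar a_{S'})\big)\ge\log(1+0.99\tau)\ge3\tau/4 .$$

By (8) and (9), each of these two vectors is within $\ell$-distance $\tau/8$ of the restriction $v^j|_{S'}$ at the time it was produced. So this restriction has travelled at least $\tau/2$ since the previous call at $S'$, or since the start.

The number of calls at $S'$ is thus an integer at most $2\Gamma_{S'}/\tau$, where $\Gamma_{S'}=\sum_j\ell(v^j|_{S'},v^{j-1}|_{S'})$. Nodes of equal depth have disjoint column sets, so $\sum_{S'}\Gamma_{S'}^2\le\Gamma^2$ by Minkowski's inequality. The first bound follows from the Cauchy–Schwarz inequality. The second follows because a nonnegative integer is at most its square. □

**Theorem 3.1.** *Let a strictly feasible point and a decomposition of width $\kappa-1$ and height $h$ be given, and let $1\le\beta\le\sqrt n$. In exact real arithmetic, Algorithm 3.1 has the following properties.*

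(i) *It returns a strictly feasible pair with $x^Ts\le\varepsilon$.*

(ii) *It takes $J=O(\sqrt\nu L/\beta)$ long steps, and its total time is $(\sqrt\nu/\beta)L(\kappa h)^{O(1)}$.*

(iii) *Its total work is $\sqrt{n\nu}\,L(\beta\kappa h)^{O(\kappa)}$.*

*In particular, for fixed treewidth, $\nu=O(n)$ and $\beta=\sqrt n$, the time is $L(\log n)^{O(1)}$ and the work is $n^{O(\kappa)}L$.*

**Proof.** Initially $v_S(\bar a_S)=e$ at every node, so the base points are coherent and (9) holds with $v^0=e$. By Lemma 2.3, consecutive values $t,t'$ satisfy $R_{\rm root}(t,t')\le1+\beta$. Lemma 3.3(ii) therefore applies to every long step. The evaluations in Step 2 succeed by Lemma 3.3(i) with $\Lambda'=1$.

Every pair passed down in Step 2 has the exact form $N_S(a,\hat z)$. By induction from the leaves, $\hat v\in V_{\rm root}$ and $\pi_{\rm root}(\hat v)=t$. Hence $s$ is a strictly feasible dual slack. Applying (8) at all leaves gives $\rho(\hat v,v(t))\le\eta/8$, so

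$$\|x(t)/\tilde x-e\|_w=\|\hat v/v(t)-e\|_w\le1/2 .$$

Since $x(t)$ is feasible, the returned $x$ also satisfies $\|x/\tilde x-e\|_w\le1/2$. Thus $x>0$ and $x^Ts\le\frac32(x^0)^Ts^0/t\le\varepsilon$. This proves (i).

The bound on $J$ holds because $\beta\le\sqrt\nu$. A long step is one pass down and up the tree, so it takes time $(\kappa h)^{O(1)}$, and so does the initialization. The final least-squares problem is a system with matrix $ADA^T$, where $D$ is positive and diagonal. We solve it by eliminating each row at the lowest node that contains all its nonzeros. This takes work $O(n\kappa^3)$ and time $(\kappa h)^{O(1)}$, and $y$ is recovered from $s$ in the same way. This proves (ii).

Finally, $\Gamma\le J\beta=O(\sqrt\nu L)$. Summing Lemma 3.4 over all depths, the number of calls of Move is at most

$$J+2h\sqrt n\,\Gamma/\theta=O(h^2\sqrt{n\nu}\,L).$$

Apart from its recursive calls, each call costs $O(W(\Lambda))$. The initialization and Step 2 cost $O(nW(\Lambda))$. This proves (iii). □

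## 4. An algorithm based on a small and a large neighborhood

Algorithm 3.1 pays the factor $\beta^{O(\kappa)}$ at every node. We now remove this factor from the work while keeping a polynomial gain in time.

Let $\Lambda=1+\beta$ and $B=\lceil n^{1/4}\rceil$. A table of $S$ is *small* if its radius is $2\lambda_S$ and *large* if its radius is $\lambda_S\Lambda$. A node is *heavy* if $|I_S|>B$. A *piece* is a child of a heavy node that is not itself heavy. Heavy nodes and pieces are called *top nodes*. There are at most $2n/B$ top nodes of each depth.

The algorithm maintains a *master* structure. This is an $\eta$-coherent atlas of small tables in which every top node also has a large table at its base point.

We often run Move on a *private copy* of a structure. Such a copy shares all records with the original, and a new record is created only for a node that changes. Move changes a node only together with its ancestors in the subtree on which it is called. So copying adds only constant overhead per changed node [7].

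In copies we use the larger threshold $\theta$. In an $\eta$-coherent atlas, for any node $S$ and any descendant $S'$,

$$\ell\big(v_{S'}(\bar a_{S'}),v_S(\bar a_S)|_{S'}\big)\le4\eta h\le\theta/8. \tag{10}$$

So a fresh copy satisfies (9) with $\tau=\theta$, whatever the history of the master. By the second bound in Lemma 3.4, the number of calls in the copy is then controlled by the distance travelled and not by the number of nodes.

The large table of a piece will be built from the small tables below it, by the slow procedure of Lemma 4.1.

**Algorithm 4.1.** Put $\alpha=1/(8C)$ and $\beta=n^{\alpha/\kappa}$, where $C$ is the constant in $W$, as fixed below. Set $t:=1$ and $\bar a_S=\pi_S(e)$ at every node. Build the master from the leaves upward, using Lemma 4.1 for the large tables of the pieces.

*Step 1 (Long steps).* On a private copy of the master, perform the next $\lceil\Lambda^4\rceil$ long steps of Algorithm 3.1, stopping early if $t\ge2(x^0)^Ts^0/\varepsilon$. When Move first enters a piece in this copy, build large tables at all descendants of the piece, from the leaves upward, before proceeding.

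*Step 2 (Update).* Run $\mathrm{Move}_\eta(\mathrm{root},t)$ on the master, with two changes.

- The evaluations that pass points down the tree use the current tables of the copy from Step 1. The test (6) still uses the base points and matrices of the master.
- At each node that is moved, rebuild the small table from the small tables of its children. At a piece, also rebuild the large table by Lemma 4.1. At a heavy node, also rebuild it from the large tables of the children.

Discard the copy. If $t<2(x^0)^Ts^0/\varepsilon$, return to Step 1.

*Step 3 (Recovery).* Perform Step 2 of Algorithm 3.1 with the small tables of the master.

**Lemma 4.1.** *Let the subtree of $S$ carry an $\eta$-coherent atlas of small tables. A large table of $S$ at $\bar a_S$ can be built with work $(\Lambda\kappa h)^{O(\kappa)}$ and time $\Lambda^4(\kappa h)^{O(1)}$. Neither bound depends on $|I_S|$.*

**Proof.** Leaves are covered by Lemma 3.2, so let $S$ be internal. We supply the routine required by that lemma.

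Given $a$, take a private copy of the atlas and walk its base point from $\bar a=\bar a_S$ along the segment toward $a$. Each step is a call of $\mathrm{Move}_\theta$ at $S$. It has length $1/20$ in the norm of the current matrix $\bar H_S$, except that the last step may be shorter. Report failure if $a$ has not been reached after $\lceil400\Lambda^4\rceil$ steps. Otherwise evaluate $S$ at $a$ in the copy.

By Lemma 2.2(i), each step stays in the domain and has $\rho\le1/6$. By Lemma 3.3, all the calls of Move succeed, and so does the final evaluation.

Suppose that $R_S(a,\bar a)\le2\Lambda$. By Lemma 2.2(iii) and (iv), every point $a''$ of the segment satisfies

$$\|a-\bar a\|_{a''}\le(2\Lambda)^2\|a-\bar a\|_{\bar a}\le16\Lambda^4 .$$

Each full step therefore covers at least the fraction $1/(330\Lambda^4)$ of the segment, and the walk arrives. Since $(1+10\theta)\lambda_S\le2$, the hypothesis of Lemma 3.2 holds for the radius $\lambda_S\Lambda$.

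Every walk, successful or not, has $\Gamma=O(\Lambda^4)$. By (10) and Lemma 3.4, it makes $O(h^3\Lambda^8)$ calls of Move, each of cost $O(W(2))$. Its time is $\Lambda^4(\kappa h)^{O(1)}$. Lemma 3.2 requires $(\Lambda\kappa h)^{O(\kappa)}$ walks, in three parallel batches. □

One execution of Step 1 has $\Gamma\le\beta\lceil\Lambda^4\rceil$. By (10) and Lemma 3.4, it makes $O(h^3\Lambda^{10})$ calls of Move. We now fix the absolute constant $C$ so large that $W(\Lambda)$ also bounds this number and the work in Lemma 4.1. These bounds hold for every $\beta\in[1,\sqrt n]$, so the choice of $C$ does not depend on $\beta$. Since $\Lambda\le2\beta$, the choice of $\beta$ in Algorithm 4.1 gives

$$W(\Lambda)\le\beta^{C\kappa}W(2)=n^{1/8}W(2). \tag{11}$$

**Theorem 4.1.** *Let a strictly feasible point and a decomposition of width $\kappa-1$ and height $h$ be given. In exact real arithmetic, Algorithm 4.1 has the following properties, where $\alpha>0$ is an absolute constant.*

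(i) *It returns a strictly feasible pair with $x^Ts\le\varepsilon$.*

(ii) *Its total time is $\sqrt\nu\,n^{-\alpha/\kappa}L(\kappa h)^{O(1)}$.*

(iii) *Its total work is $\sqrt{n\nu}\,L(\kappa h)^{O(\kappa)}$.*

*In particular, for fixed treewidth and $\nu=O(n)$, the work is $\tilde O(nL)$ and the time is $\tilde O(n^{1/2-\alpha/\kappa}L)$.*

**Proof.** We first show that the master is maintained. A call of Move at $S$ reads only the tables of the children of $S$. In Step 1 these large tables are present. The children of a heavy node are top nodes, and the tables inside a piece are built on first entry, which Lemma 3.3(i) permits. Hence Step 1 behaves as it would on a full atlas of radius $\Lambda$.

At the end of Step 1 the copy is $\theta$-coherent, its root has base point $t$, and every node has a table of radius at least $2\lambda_S$ at its base point. By Lemma 3.3(i) with $\Lambda'=1$, all evaluations that pass points down in Step 2 succeed.

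The proof of coherence in Lemma 3.3(ii) uses only (5) and (6), and not the origin of the evaluations. So Step 2 leaves the master $\eta$-coherent, and its tables can be rebuilt by Lemmas 3.3(i) and 4.1. Part (i) now follows as in Theorem 3.1.

The number of long steps is $J=O(\sqrt\nu L/\beta)$. Each takes time $(\kappa h)^{O(1)}$, including the construction of tables inside the pieces it enters. Every path from the root to a leaf meets exactly one piece. Hence the initialization and each execution of Step 2 take time $\Lambda^4(\kappa h)^{O(1)}$. There are at most $J/\Lambda^4+1$ such executions, so the total time is $(J+\Lambda^4)(\kappa h)^{O(1)}$. Since $\beta^5\le\sqrt n$, we have $\Lambda^4\le16\sqrt\nu/\beta$. This proves (ii).

For (iii), we bound the work in three parts.

*The copies.* One execution of Step 1 makes at most $W(\Lambda)$ calls. Each costs $O(BW(\Lambda))$, even when it must first build the tables of a whole piece. By (11), all executions together cost

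$$O\big(JB\,W(\Lambda)^2\big)=O\big(J\sqrt n\,W(2)^2\big).$$

*The small tables of the master.* The proof of Lemma 3.4 uses only (6), (8) and (9). It therefore applies to the sequence of all executions of Step 2, with $\tau=\eta$, $v^0=e$ and $\Gamma\le J\beta=O(\sqrt\nu L)$. So there are at most $J+2h\sqrt n\,\Gamma/\eta$ calls in the master. Each builds one small table, at cost $W(2)$.

Each call at an internal node also makes one evaluation in the copy. If neither child was moved in the copy, we use their small tables, at cost $W(2)$. Otherwise the node itself was moved in the copy, and we charge the cost $W(\Lambda)$ to that move. Each node is evaluated in this way at most once per execution of Step 2, so these charges are covered by the bound for the copies.

*The large tables of the master.* Lemma 3.4, applied to the top nodes alone, shows that at most

$$J+2h\sqrt{2n/B}\,\Gamma/\eta$$

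of the calls occur at top nodes. Each of these costs a further $W(\Lambda)$. By (11), both $W(\Lambda)$ and $\sqrt{n/B}\,W(\Lambda)$ are at most $\sqrt n\,W(2)$.

Each of the three parts is thus $\sqrt{n\nu}\,L(\kappa h)^{O(\kappa)}$. The initialization and Step 3 cost $O(nW(2)+(hn/B)W(\Lambda))$, which is within the same bound. □

## 5. Conclusions and future work

For linear programs of bounded treewidth, least values of the logarithmic proximity function turn an enlarged neighborhood into a proportional saving in parallel time. From a starting point in the wide neighborhood, the time per digit becomes polylogarithmic with polynomial work. With nearly linear work, it falls below $\sqrt n$ by a power of $n$.

The factor $L$ in the time is unlikely to be replaceable by a polylogarithm of the input length in the bit model, even for treewidth one. It is P-complete to decide whether an integer $T$ is a subset sum of a superincreasing sequence $u_1,\dots,u_p$ [10]. Put $z_p=|2T-\sum u_i|$ and $z_{i-1}=|z_i-u_i|$. Then $T$ is a subset sum exactly when $z_0=0$. Now consider the linear program

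$$\min\Big\{\sum_{i<p}2^iy_i:\ y_{i-1}\ge|y_i-u_i|\ \ (1\le i\le p)\Big\},\qquad y_p=z_p,$$

whose graph is a path. If $\Delta_i\ge0$ is the excess of $y_i$ over its lower bound, then $y_i-z_i\ge\Delta_i-\sum_{j>i}\Delta_j$. The objective therefore exceeds its value at $z$ by at least $\sum_i\Delta_i$. So $z$ is the unique optimum, and solving this program exactly is P-hard.

Our results leave three questions open. The work is exponential in the width, and the gain $\alpha/\kappa$ is small, so the algorithms are not practical as they stand. We do not know whether parallel time $n^{1/2-\Omega(1)}L$ is possible with work polynomial in both $n$ and the width. We also do not know whether nearly linear work and polylogarithmic time per digit can be attained together for fixed width. Finally, we have counted real arithmetic operations, and a bit-complexity analysis remains to be done.

## References

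[1] W. Ai, S. Zhang, An $O(\sqrt nL)$ iteration primal-dual path-following method, based on wide neighborhoods and large updates, for monotone LCP, SIAM J. Optim. 16 (2005) 400–417.

[2] U. Bertelè, F. Brioschi, Nonserial Dynamic Programming, Academic Press, New York, 1972.

[3] D. Bienstock, G. Muñoz, LP formulations for polynomial optimization problems, SIAM J. Optim. 28 (2018) 1121–1150.

[4] H.L. Bodlaender, T. Hagerup, Parallel algorithms with optimal speedup for bounded treewidth, SIAM J. Comput. 27 (1998) 1725–1746.

[5] A. Deza, E. Nematollahi, T. Terlaky, How good are interior point methods? Klee–Minty cubes tighten iteration-complexity bounds, Math. Program. 113 (2008) 1–14.

[6] S. Dong, Y.T. Lee, G. Ye, A nearly-linear time algorithm for linear programs with small treewidth: a multiscale representation of robust central path, in: Proc. 53rd ACM Symposium on Theory of Computing, 2021.

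[7] J.R. Driscoll, N. Sarnak, D.D. Sleator, R.E. Tarjan, Making data structures persistent, J. Comput. System Sci. 38 (1989) 86–124.

[8] Y. Gu, Z. Song, A faster small treewidth SDP solver, arXiv:2211.06033, 2022.

[9] S. Jiang, R. Kyng, G. Zöcklein, Solving linear programs in truly matrix multiplication time, arXiv:2612.24403, 2026.

[10] H.J. Karloff, W.L. Ruzzo, The iterated mod problem, Inform. and Comput. 80 (1989) 193–204.

[11] N. Karmarkar, A new polynomial-time algorithm for linear programming, Combinatorica 4 (1984) 373–395.

[12] Y.T. Lee, A. Sidford, Solving linear programs with Sqrt(rank) linear system solves, arXiv:1910.08033, 2019.

[13] S. Mizuno, M.J. Todd, Y. Ye, On adaptive-step primal-dual interior-point algorithms for linear programming, Math. Oper. Res. 18 (1993) 964–981.

[14] J. Peng, C. Roos, T. Terlaky, Self-regular functions and new search directions for linear and semidefinite optimization, Math. Program. 93 (2002) 129–171.

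[15] T.J. Rivlin, The Chebyshev Polynomials, Wiley, New York, 1974.

[16] S.J. Wright, Partitioned dynamic programming for optimal control, SIAM J. Optim. 1 (1991) 620–642.

[17] G. Zhao, A log-barrier method with Benders decomposition for solving two-stage stochastic linear programs, Math. Program. 90 (2001) 507–536.

[18] Y.B. Zhao, Enlarging neighborhoods of interior-point algorithms for linear programming via least values of proximity measure functions, Appl. Numer. Math. 57 (2007) 1033–1049.
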